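# Update probabilities certify the mixing of conditional particle filters with bridge backward sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional particle filters (CPFs) are tuned by monitoring how often they change the state, whereas guarantees for their mixing rest on bounds for the transition densities and potentials. We prove that suitable update probabilities control the mixing in every Feynman–Kac model. Our results concern the CPF with bridge backward sampling, with any number of particles, any valid resampling and any blocking sequence, and so they include ordinary backward sampling. If two update probabilities per block are uniformly above $1/\sqrt2$, then one iteration is as effective as an exact blocked Gibbs update, up to an explicit factor which does not depend on the time horizon. The constant $1/\sqrt2$ is optimal. If only the stationary means of the update probabilities are known, they still bound the autocorrelations of bounded functions. One of the two statistics is essentially the probability of lower boundary updates (PLU) of Karppinen, Singh and Vihola. The other is a genealogical refinement of it, and cannot be omitted: the blocking which maximises the PLU can be arbitrarily worse than another blocking.

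## 1. Introduction

The smoothing distribution of a hidden Markov model, or more generally a Feynman–Kac (FK) distribution on paths, can be sampled by iterating the conditional particle filter (CPF) of Andrieu et al. (2010). With backward sampling (Whiteley, 2010) or ancestor sampling (Lindsten et al., 2014), the CPF copes with long time horizons. Karppinen et al. (2024) extended it to slowly mixing dynamics by bridge backward sampling (CPF-BBS), whose backward pass proceeds in blocks.

However, the user must choose the number of particles, the resampling and the blocks, and autocorrelations are expensive to estimate. The usual substitute is an update rate (Lindsten et al., 2014; Chopin and Singh, 2015). Karppinen et al. (2024) choose the blocks by maximising the probability of lower boundary updates (PLU). They found experimentally that this roughly minimises the integrated autocorrelation time (IACT), and they raised the question of a level above which the PLU suffices. To our knowledge, neither matter has had a theoretical answer. There is reason for doubt, since a random walk Metropolis algorithm with tiny steps updates almost always and barely moves.

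We make three contributions. Our general bounds assume nothing about the model beyond what is needed to run the algorithm.

- We identify two update probabilities per block (Section 4), and prove a comparison between the CPF-BBS and exact blocked Gibbs updates whose constant depends on these probabilities only (Theorem 4). If they are uniformly above $1/\sqrt2$, the CPF-BBS inherits a horizon-free convergence rate from the exact sampler. This threshold cannot be lowered (Theorem 9).
- We bound the autocorrelations of bounded functions in terms of the stationary means of the two statistics, which are the quantities estimated by a run (Theorem 6). For backward sampling with multinomial resampling, the PLU and the update rate at the final time suffice.
- We show that maximising the PLU alone can increase the IACT by an arbitrarily large factor (Proposition 10).

Earlier quantitative results start from conditions on the model. Andrieu et al. (2018) and Lindsten et al. (2015) treat ancestor tracing with bounded potentials, and Huggins and Roy (2019) combine such bounds with control of an effective sample size. Under strong mixing, Singh et al. (2017) compare blocked particle Gibbs with exact blocked Gibbs. Under the same type of condition, Lee et al. (2020) and Karjalainen et al. (2023) obtain horizon-free rates for backward sampling with multinomial resampling and sufficiently many particles. The latter also prove an $O(\log T)$ mixing time.

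A relation between holding probabilities and the spectrum is classical for the independence sampler (Liu, 1996). Corenflos (2026) orders several backward sampling rules both by update rates and by lag-one autocovariances; our aim is to bound the second kind of quantity by the first. Finke et al. (2026) give general validity conditions for conditional resampling, without studying rates.

We use the size-biased representation of the CPF (Andrieu et al., 2010; Chopin and Singh, 2015), and an inequality version of the known second moment formula for particles with distinct ancestors (Cérou et al., 2011; Lee and Whiteley, 2018). The key observation is that, as a result, the part of a CPF kernel which changes the ancestor has Hilbert–Schmidt norm at most one, whatever the model. We then combine the blocks by an argument reminiscent of the tensorisation of maximal correlation (Witsenhausen, 1975), although our blocks are dependent.

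## 2. Preliminaries and notation

The target is the FK distribution
$$
\pi(x_{1:T})=\frac1{\mathcal Z}\,M_1(x_1)G_1(x_1)\prod_{t=2}^T M_t(x_t\mid x_{t-1})\,G_t(x_{t-1},x_t),
$$
where the states lie in a standard Borel space, the $M_t$ are probability densities, $G_t\ge0$ and $0<\mathcal Z<\infty$.

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for $L^2$ norms, and $\operatorname{osc}f=\sup f-\inf f$. For a $\pi$-invariant kernel $P$, let $\|P\|_0$ be its norm on the functions in $L^2(\pi)$ with mean zero. Autocorrelations at lag $n$ are at most $\|P\|_0^n$, so every non-constant $f\in L^2(\pi)$ satisfies
$$
\mathrm{IACT}(f)\le\frac{1+\|P\|_0}{1-\|P\|_0}\le\frac4{1-\|P\|_0^2}. \tag{1}
$$

A resampling draws ancestor indices $A^{1:N}$ from weights $g^{1:N}$. As in Karppinen et al. (2024), it is *valid* if $\mathbb P(A^j=i)=g^i/\sum_l g^l$ for all $i,j$, and its conditional version is the law of $A^{1:N}$ given $A^j=i$. All resamplings below are valid, and $N\ge2$.

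## 3. The conditional particle filter with bridge backward sampling

Both passes of the CPF-BBS are instances of one construction. A *particle system* is specified by initial laws $\nu^1,\dots,\nu^N$, which may be point masses, kernels $K_1,\dots,K_n$ and weight functions $g_0,\dots,g_n$. Particle $i$ starts from $\nu^i$, independently of the others. For $t=0,\dots,n-1$, the particles are resampled with weights $g_t$ and moved independently by $K_{t+1}$.

Each particle carries its path and its *label*, which is the index of its initial ancestor. The *target* of the system is the probability law $\lambda$ of a label and a path which is proportional to
$$
N^{-1}\nu^i(\mathrm dz_0)\,g_0(z_0)\prod_{t=1}^nK_t(z_{t-1},\mathrm dz_t)\,g_t(z_t). \tag{2}
$$

The *conditional* system takes a label and a path as its reference. The reference occupies the slot given by its label initially, and independent uniform slots afterwards. The resamplings are conditioned accordingly. The output is the label and the path of a final particle, selected with probabilities proportional to $g_n$.

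Fix a blocking sequence $1=T_1<\dots<T_L=T$. Let $M_{u\mid\ell}$ be the transition density from time $\ell$ to time $u$ under the $M_t$, and let $\bar M_t(\cdot\mid x_{t-1},x_u)$ be the corresponding bridge transition.

**Algorithm 1** (CPF-BBS, from $X_{1:T}$ to $\tilde X_{1:T}$).

1. *Forward pass.* Run the conditional system with initial laws $M_1$, kernels $M_t$ and weights $G_t$, whose reference is $X_{1:T}$ with a uniform label. Denote the particles by $X_t^{(i)}$. Let $I_L$ be the final slot of the reference and $J_L$ the selected slot, and set $\tilde X_T=X_T^{(J_L)}$.
2. For $k=L-1,\dots,1$, with $\ell=T_k$ and $u=T_{k+1}$:
   - *Tracing.* Trace the ancestors of the forward particle $J_{k+1}$ from time $u$ to time $\ell$. This gives an index $I_k$ at time $\ell$ and a path on $\ell,\dots,u-1$. Call this pair $\xi_k$.
   - *Bridge $k$.* Run the conditional system with reference $\xi_k$, started from the $N$ forward particles at time $\ell$. Its kernels are $\bar M_t(\cdot\mid x_{t-1},\tilde X_u)$ for $\ell<t<u$. Its weights are $G_t\,M_{u\mid\ell}(\tilde X_u\mid x_\ell)^{1/(u-\ell)}$ for $\ell\le t<u$, the last one multiplied by $G_u(x_{u-1},\tilde X_u)$. Call the output $(J_k,\tilde X_{\ell:u-1})$.

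This is the algorithm of Karppinen et al. (2024), except that the uniform slots are drawn afresh instead of being carried over. The difference has no effect with multinomial or killing resampling. We denote the resulting $\pi$-invariant kernel by $P$, and do not assume that it is reversible. The dense blocking $T_k=k$ gives ordinary backward sampling.

## 4. Update probabilities

We first need a correction for resamplings under which particles tend to survive together.

**Definition 1.** For given weights, let $O_i$ be the number of offspring of particle $i$ under the unconditional resampling, and let $o_i=\mathbb EO_i$. The *defect* $\zeta$ is the smallest number in $[0,1]$ such that
$$(1-\zeta)\,\mathbb E[O_iO_j]\le o_io_j\qquad\text{for all }i\ne j.$$
The *discount* of a sequence of resamplings is the product of their factors $1-\zeta$.

The defect vanishes for negatively associated offspring counts (cf. Gerber et al., 2019). The next lemma, proved in Appendix C, covers the resamplings of Karppinen et al. (2024).

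**Lemma 2.** *Multinomial and killing resampling have $\zeta=0$. Systematic resampling with mean partition has $\zeta\le\frac43s^2$, where $s=\frac12\sum_i|o_i-1|$.*

For a time step $\Delta$ and weights $1+O(\Delta)$, the defects of the last scheme therefore sum to $O(N^2\Delta)$ per unit time.

Let $e_k(i)$ be the index of the forward ancestor at time $T_{k-1}$ of particle $i$ at time $T_k$, with $e_1(i)=i$. Let $D_k^{\mathrm b}$ be the discount of bridge $k$. Let $D_k^{\mathrm f}$ be the discount of the forward resamplings at times $T_{k-1},\dots,T_k-1$, with $D_1^{\mathrm f}=1$. Our two statistics are
$$
U_k=D_k^{\mathrm b}\,\mathbf 1\{I_k\ne J_k\},\qquad V_k=D_k^{\mathrm f}\,\mathbf 1\{e_k(I_k)\ne e_k(J_k)\}.
$$
We set $U_k=1$ if $k\in\{0,L\}$. We also set $U_k=1$ if $T_{k+1}=T_k+1$, because such a bridge is an exact draw.

From now on $X_{1:T}\sim\pi$. Let $\mathcal C_k$ consist of the forward particles up to time $T_k$ and their ancestries, and let $Y_k=\tilde X_{T_k:T}$. We put $T_0=0$ and $T_{L+1}=T+1$, so that $\mathcal C_0$ and $Y_{L+1}$ are empty.

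**Definition 3.** The *mean update probabilities* are $\bar p_k=\mathbb EU_k$ and $\bar q_k=\mathbb EV_k$. The *uniform update probabilities* are
$$
p_k=\operatorname{ess\,inf}\mathbb E[U_k\mid\mathcal C_k,\xi_k,Y_{k+1}],\qquad
q_k=\operatorname{ess\,inf}\mathbb E[V_k\mid\mathcal C_{k-1},X_{T_k}^{(I_k)},Y_{k+1}],
$$
with $p_0=p_L=1$.

The PLU of the block starting at $T_k$ is $\mathbb P(X_{T_k}^{(I_k)}\ne X_{T_k}^{(J_k)})$. It is at most $\bar p_k$ when $\zeta=0$. The statistic $V_k$ asks in addition that the old and the new particle be unrelated within the preceding block.

## 5. Comparison with exact blocked Gibbs updates

Define
$$
\psi(p)=\big(p-\sqrt{1-p^2}\big)_+ .
$$
This function is positive exactly when $p>1/\sqrt2$, and $\psi(1)=1$. For a *window* $0\le s<m\le L+1$, put
$$
\kappa(s,m)=\prod_{k=s}^{m-1}\psi(p_k)\prod_{k=s+1}^{m-1}\psi(q_k),\qquad
\delta(s,m)=\sum_{k=s}^{m-1}(1-\bar p_k)+\sum_{k=s+1}^{m-1}(1-\bar q_k).
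$$

A set of *pins* $\mathcal P\subset[L]$ defines the exact Gibbs update $\Pi_{\mathcal P}$, which keeps the states $X_{T_k}$, $k\in\mathcal P$, and redraws all others from their conditional law under $\pi$. The windows of $\mathcal P$ are the pairs of consecutive elements of $\mathcal P\cup\{0,L+1\}$. Let $\kappa(\mathcal P)$ be the minimum of $\kappa(s,m)$ over these windows. Our main result is proved in Appendix B.

**Theorem 4.** *For every FK model, $N$, valid resampling and blocking sequence, every $\mathcal P\subset[L]$ and every $f\in L^2(\pi)$,*
$$
\operatorname{Var}_\pi(f)-\operatorname{Var}_\pi(Pf)\ \ge\ \kappa(\mathcal P)\,\big[\operatorname{Var}_\pi(f)-\operatorname{Var}_\pi(\Pi_{\mathcal P}f)\big].
$$

The constant is a minimum over the windows, so it does not deteriorate with their number. Averaging over sets of pins and using (1) gives the following.

**Corollary 5.** *Suppose that $p_k,q_k\ge p>1/\sqrt2$ for all $k$. Let $\gamma$ be the spectral gap of any mixture of updates $\Pi_{\mathcal P}$ whose windows satisfy $m-s\le w$. Then*
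$$
1-\|P\|_0^2\ge\psi(p)^{2w-1}\gamma,\qquad \sup_f\mathrm{IACT}(f)\le\frac4{\psi(p)^{2w-1}\gamma}.
$$

The number $\gamma$ is a property of $\pi$ and the pins, and does not involve particles. It is bounded away from zero uniformly in $T$ when $\pi$ forgets sufficiently well within a window (cf. Singh et al., 2017). The level $1/\sqrt2$ is the same however large $w$ has to be.

Mean update probabilities cannot give a spectral gap. Indeed, if $T=1$ and $G_1$ is essentially unbounded, then $\bar q_1\to1$ as $N\to\infty$, but $\|P\|_0=1$. They do bound autocorrelations. Let $\Pi_{s,m}$ be the exact Gibbs update of the states $X_t$, $T_s<t<T_m$.

**Theorem 6.** *In the setting of Theorem 4, for every window $(s,m)$ and every bounded $f$,*
$$
\operatorname{Var}_\pi(Pf)\le\operatorname{Var}\big(\mathbb E[f(\tilde X)\mid\mathcal C_L]\big)\le\operatorname{Var}_\pi(\Pi_{s,m}f)+10\,(\operatorname{osc}f)^2\,\delta(s,m).
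$$

The proof is in Appendix B. The squared autocorrelation of $f$ at any positive lag is at most $\operatorname{Var}_\pi(Pf)/\operatorname{Var}_\pi(f)$. So, over any window in which few updates fail, one iteration decorrelates nearly as well as an exact draw of the whole window. What happens outside the window is irrelevant. Unbounded potentials, hard constraints and non-compact state spaces are all allowed.

**Remark 7.** With the dense blocking and multinomial resampling, Theorems 4 and 6 also hold with $V_k=\mathbf 1\{I_k\ne J_k\}$; see the end of Appendix B. For $k<L$, the term $1-\bar q_k$ is then the mean sum of the squared backward sampling probabilities, and it is at most $1-\mathrm{PLU}$.

The CPF with ancestor tracing, $P_{\mathrm{AT}}$, returns the output of the forward pass. For this kernel, Appendix A also gives a converse.

**Proposition 8.** *Let $U$ be the discount of the forward pass, times the indicator that the output and the reference have different labels. Put $\bar p=\mathbb EU$ and $p=\operatorname{ess\,inf}\mathbb E[U\mid X_{1:T}]$. Then $1-\|P_{\mathrm{AT}}\|_0\ge p-\sqrt{1-\bar p^2}$. If $\zeta=0$ and the law of $X_1$ has no atoms, then*
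$$
1-\bar p\ \le\ \sup\{\pi(fP_{\mathrm{AT}}f):\pi(f)=0,\ |f|\le1\}\ \le\ 5(1-\bar p).
$$

## 6. Examples

The numbered results of this section are proved in Appendix C.

### 6.1. Optimality of the threshold

**Theorem 9.** *For every $p<1/\sqrt2$ and $\varepsilon>0$, there are a model with $T=3$, a number of particles and a valid resampling such that the blocking $(1,3)$ has $p_k,q_k\ge p$ for all $k$, but $1-\|P\|_0^2\le\varepsilon$.*

Here $\mathcal P=\emptyset$ gives $\gamma=1$ and $w=3$, so no bound of the form of Corollary 5 holds below $1/\sqrt2$. The resampling in Theorem 9 is constructed for the purpose. Appendix C also proves the same statement with multinomial resampling for every $p<1/e$.

### 6.2. Maximising the PLU can fail

**Proposition 10.** *Let $N\ge4$ and $0<\varepsilon<1/(2N)$, and use killing resampling. There are a model with $T=4$ and a bounded $f$ such that:*

1. *the blocking $(1,3,4)$ is the only one whose PLUs all attain the largest possible value $1-1/N$;*
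2. *$\mathrm{IACT}(f)\ge1/(N\varepsilon)-1$ with this blocking, whereas $\mathrm{IACT}(f)\le7$ with the blocking $(1,4)$.*

In this model, the particles at time 3 are distinct, but usually they are all children of the reference. The PLU counts an exchange of siblings as an update, and $V_k$ does not.

### 6.3. Long memory

The exact sampler cannot be left out of the bounds. Let $X_t$ consist of a uniform sign $\theta$, common to all times, and an independent uniform mark. Take $G_t\equiv1$, multinomial resampling and the dense blocking.

Backward sampling chooses uniformly among the particles with the right sign, so every PLU is at least $1-2/N$. The signs evolve as a Wright–Fisher population. Hence both the lag-one autocorrelation of $\theta$ and $\operatorname{Var}(\mathbb E[\tilde\theta\mid\mathcal C_L])$ equal $1-(1-1/N)^T$. The chain is thus nearly frozen when $T\gg N$. When $T\ll N$, the second inequality of Theorem 6, with the window $(0,L+1)$ and Remark 7, is attained up to a constant.

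### 6.4. Weak potentials

The uniform update probabilities can be close to one however many time steps the blocks contain.

**Proposition 11.** *Use killing resampling, and suppose that $T\ge2$ and every block $(\ell,u)$ satisfies*
$$\sum_{t=\ell}^u\operatorname{osc}\log G_t+\sup_y\operatorname{osc}\log M_{u\mid\ell}(y\mid\cdot)\le\Lambda .$$
*Then $p_k,q_k\ge1-e^{2\Lambda}(1+4\Lambda)/N$ for all $k$.*

## 7. Discussion

Our bounds separate two causes of slow mixing. One is the memory of the target, measured by exact Gibbs updates. The other is the particle approximation, whose effect is controlled by the update probabilities.

Theorem 6 suggests two changes to blocking selection. The statistic $V_k$ should be recorded along with the PLU, which takes one more ancestor trace per block. Failures should also be summed over a fixed stretch of time, so that the blocks are charged for their number. This rule minimises an upper bound, and we do not claim that it minimises the IACT.

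The results have limits. The uniform update probabilities are infima, which require analysis of the model and may be zero when the state space is not compact. The mean update probabilities are stationary expectations, and a run which has missed a mode may estimate them wrongly. Finally, the best threshold for multinomial resampling alone lies in $[1/e,1/\sqrt2]$, and we do not know its value.

## Appendix A. Bounds for one particle system

Consider a particle system as in Section 3, with unconditional law $\mathbb P_0$. Let $\mathcal Z_\lambda\in(0,\infty)$ be the mass of (2), let $\bar g_t$ be the average weight at time $t$, and put $R=\mathcal Z_\lambda^{-1}\prod_{t=0}^n\bar g_t$. If all weights vanish at some time, then $R=0$. Let $W^{1:N}$ be the normalised final weights and $\eta=\sum_iW^i\delta_{z_n^i}$.

In this appendix, $\mathbb E$ refers to the conditional system with reference $\xi\sim\lambda$ and output $\xi'$. The first lemma is standard.

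**Lemma 12.** *The conditional system has law $R\,\mathrm d\mathbb P_0$. Given the system, the final slots of $\xi$ and $\xi'$ are independent with law $W$. In particular, $\mathbb E_0[R\,\eta(h)]=\lambda(h)$, and the kernel from $\xi$ to $\xi'$ is a positive self-adjoint contraction on $L^2(\lambda)$, with quadratic form $\mathbb E[\eta(h)^2]$.*

*Proof.* Conditioning a resampling on $A^j=i$ multiplies its probabilities by $N\bar g_t/g_t^i$. These factors cancel the weights $g_0,\dots,g_{n-1}$ of the reference in (2), and the probabilities $1/N$ of its slots. The system and the final slot $j$ of the reference therefore have density $RW^j$ with respect to $\mathbb P_0$ and counting measure. The output is drawn independently from $W$. The remaining claims follow from $\mathbb E[h(\xi)h'(\xi')]=\mathbb E[\eta(h)\eta(h')]$. ∎

Let $U$ be the discount of the system times the indicator that $\xi$ and $\xi'$ have different labels.

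**Lemma 13.** *For every $F\ge0$, we have $\mathbb E[R\,U\,F(\xi,\xi')]\le(\lambda\otimes\lambda)(F)$.*

*Proof.* Put $F_n=\mathbf 1\{\text{labels differ}\}(g_n\otimes g_n)F$ and $F_t=(g_t\otimes g_t)\,(K_{t+1}\otimes K_{t+1})F_{t+1}$. Each $F_t$ vanishes on pairs with equal labels. Define
$$
H_t=\Big(\prod_{v<t}(1-\zeta_v)\bar g_v^2\Big)\frac1{N^2}\sum_{i,j}F_t(z_t^i,z_t^j).
$$
By Lemma 12, the left side of the claim equals $\mathcal Z_\lambda^{-2}\,\mathbb E_0H_n$.

Particles with different labels have different parents and move independently. Given the system up to time $t$, the mean of $\sum_{i,j}F_{t+1}(z_{t+1}^i,z_{t+1}^j)$ is therefore
$$
\sum_{i\ne j}\mathbb E[O_iO_j]\,(K_{t+1}\otimes K_{t+1})F_{t+1}(z_t^i,z_t^j),
$$
with $O_i$ as in Definition 1. Since $(1-\zeta_t)\mathbb E[O_iO_j]\le g_t^ig_t^j/\bar g_t^2$, we obtain $\mathbb E_0H_{t+1}\le\mathbb E_0H_t$. Finally,
$$\mathbb E_0H_0=N^{-2}\sum_{i\ne j}(\nu^i\otimes\nu^j)(F_0)\le\mathcal Z_\lambda^2\,(\lambda\otimes\lambda)(F).\qquad∎$$

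**Lemma 14.** *Let $h\in L^2(\lambda)$ with $\lambda(h)=0$. Then*
$$
\mathbb E[\eta(h)^2]\le\mathbb E[(1-U)h(\xi)h(\xi')]+\sqrt{1-(\mathbb EU)^2}\;\lambda(h^2), \tag{3}
$$
*and, if $h$ is bounded,*
$$
\mathbb E[\eta(h)^2]\le5\,(1-\mathbb EU)\,\|h\|_\infty^2. \tag{4}
$$

*Proof.* Lemma 12 gives $\mathbb E[1/R]=\mathbb P_0(R>0)\le1$. By the Cauchy–Schwarz inequality and Lemma 13, every $F\in L^2(\lambda\otimes\lambda)$ satisfies
$$
\big(\mathbb E[UF(\xi,\xi')]\big)^2\le\mathbb E[RUF(\xi,\xi')^2]\;\mathbb E[U/R]\le(\lambda\otimes\lambda)(F^2).
$$
This is the Hilbert–Schmidt bound mentioned in the introduction. If $\lambda(h^2)=1$, then $1$ and $h\otimes h$ are orthonormal. Applying the bound to their linear combinations gives
$$(\mathbb EU)^2+\big(\mathbb E[Uh(\xi)h(\xi')]\big)^2\le1.$$
As $\mathbb E[\eta(h)^2]=\mathbb E[h(\xi)h(\xi')]$, this proves (3).

For (4), assume $|h|\le1$. Let $x\in[0,1]$ and $y\in[0,2]$ be the conditional means of $1-U$ and of $U(1+h(\xi)h(\xi'))$ given the system. Then
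$$0\le\eta(h)^2\le y+2x-1.$$
We claim that $y+\frac32-3x\le\frac52\sqrt y$. If $y\le1$, then $x\ge(1-y)/2$ bounds the left side by $\frac52y$. If $1\le y\le2$, the claim follows from $(\sqrt y-1)(\sqrt y-\frac32)\le0$. Since $2R\sqrt y\le R^2y+1$, we conclude that
$$
R\,\eta(h)^2\le R(y+2x-1)\le5Rx+\tfrac54\big(R^2y-2R+1\big).
$$
This also holds when $R=0$, with the terms containing $R$ read as zero. Now integrate under $\mathbb P_0$. We have $\mathbb E_0R=1$ and $\mathbb E_0[Rx]=1-\mathbb EU$. Lemma 13 with $F=1+h\otimes h\ge0$ gives $\mathbb E_0[R^2y]\le1$. ∎

*Proof of Proposition 8.* By symmetry,
$$\mathbb E[(1-U)f(\xi)f(\xi')]\le\mathbb E[(1-U)f(\xi)^2]\le(1-p)\pi(f^2).$$
The first claim follows from (3) and positivity, and the upper bound in the second claim is (4).

For the lower bound, partition the state space into $2r$ cells of equal probability under the law of $X_1$. Give a uniformly random half of the cells the sign $+1$ and the others $-1$, and let $f$ be the sign of the cell of $x_1$. The signs of distinct cells have covariance $-1/(2r-1)$. So $\pi(fP_{\mathrm{AT}}f)$ is on average at least $1-\bar p-1/(2r-1)$. Let $r\to\infty$. ∎

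## Appendix B. Bounds for the CPF-BBS

Put $S_{L+1}=\mathcal C_L$ and $S_0=\tilde X_{1:T}$, and for $1\le k\le L$ put
$$S_k=(\mathcal C_k,J_k,\tilde X_{T_k+1:T}).$$
Then $S_{L+1},S_L,\dots,S_0$ is a Markov chain. For $k<m$, write $\mathbb E_{k,m}=\mathbb E[\,\cdot\mid\mathcal C_k,Y_m]$. The pair $(\mathcal C_k,Y_{k+1})$ is a function of $S_k$, and also a function of $S_{k+1}$.

For $1\le k\le L$, the law of $S_k$ is
$$
\frac1{\mathcal Z}\,\mathbb P_0(\mathrm d\mathcal C_k)\Big(\prod_{t<T_k}\bar G_t\Big)\frac{G_{T_k}^{(j)}}N\prod_{t>T_k}M_t(x_t\mid x_{t-1})G_t(x_{t-1},x_t)\,\mathrm dx_t,\qquad x_{T_k}=X_{T_k}^{(j)}. \tag{5}
$$
Here $\mathbb P_0$ is the law of the unconditional forward system, $G_t^{(j)}$ are its weights and $\bar G_t$ their averages. For $k<L$, the triple $(\mathcal C_k,\xi_k,Y_{k+1})$ has the law (5) as well.

This is the invariance argument of Karppinen et al. (2024, Appendix B), and it follows by downward induction. The case $k=L$ is Lemma 12. Suppose that (5) holds for $k+1$. Integrating out the particles after time $T_k$, other than the traced line, by $\mathbb E_0[R\,\eta(h)]=\lambda(h)$ gives the claim for $(\mathcal C_k,\xi_k,Y_{k+1})$. The conditional law of $\xi_k$ given $(\mathcal C_k,Y_{k+1})$ is then the target of bridge $k$, since $M_{u\mid\ell}\prod_{\ell<t<u}\bar M_t=\prod_{\ell<t\le u}M_t$. The bridge preserves this law by Lemma 12.

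We use three consequences of (5).

- **(B1)** Given $(\mathcal C_k,J_k)$, the states $\tilde X_{T_k+1:T}$ have the law $\pi(\cdot\mid\tilde X_{T_k})$. The remaining steps of the algorithm do not use these states.
- **(B2)** Given $(\mathcal C_k,Y_{k+1})$, Lemmas 12–14 apply to bridge $k$.
- **(B3)** Let $1\le k<m$. Given $(\mathcal C_{k-1},Y_m)$, the forward particles from time $T_{k-1}$ to time $T_k$ form a system with law $R\,\mathrm d\mathbb P_0$, labels $e_k$ and discount $D_k^{\mathrm f}$. Its last weight function is $G_{T_k}$ times the integral of $\prod_{t>T_k}M_tG_t$ over the states $x_t$, $T_k<t<T_m$, with $x_{T_m:T}=Y_m$. Given $(\mathcal C_k,Y_m)$, each of $I_k$ and $J_k$ has the law $W$ of its normalised final weights.

For $k=1$, the system in (B3) has initial laws $M_1$ and no resampling.

**Lemma 15.** *Let $0\le k\le L$, and let $b$ be a square-integrable function of $S_k$ with $\mathbb E_{k,k+1}b=0$. Then $d=\mathbb E[b\mid S_{k+1}]$ satisfies $\|d\|\le(1-\psi(p_k))\|b\|$. If $b$ is bounded, then $\|d\|^2\le5(1-\bar p_k)\|b\|_\infty^2$.*

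*Proof.* If $k\in\{0,L\}$ or $T_{k+1}=T_k+1$, then $S_k$ and $S_{k+1}$ are independent given $(\mathcal C_k,Y_{k+1})$, and $d=0$.

Otherwise, condition on $(\mathcal C_k,Y_{k+1})$. Then $b$ is a centred function of the output of bridge $k$, and $d=Qb(\xi_k)$, where $Q$ is the kernel of the bridge. By symmetry, the first term of (3) is at most $(1-p_k)\lambda(b^2)$, and the conditional mean of $U_k$ is at least $p_k$. Since $0\le Q\le\mathrm{Id}$, its norm on centred functions is at most $1-\psi(p_k)$. Also $\lambda((Qb)^2)\le\lambda(b\,Qb)$, to which (4) applies. Integrate over $(\mathcal C_k,Y_{k+1})$. ∎

**Lemma 16.** *Let $1\le k<m\le L+1$, and let $a$ be a square-integrable function of $(\mathcal C_{k-1},Y_k)$ with $\mathbb E_{k-1,m}a=0$. Then $\|\mathbb E_{k,m}a\|^2\le(1-\psi(q_k))\|a\|^2$. If $a$ is bounded, then $\|\mathbb E_{k,m}a\|^2\le5(1-\bar q_k)\|a\|_\infty^2$.*

*Proof.* By (B1), $\mathbb E[a\mid\mathcal C_k,J_k,Y_m]=h(\tilde X_{T_k})$, where the function $h$ depends on $(\mathcal C_{k-1},Y_m)$ only. In the system of (B3), we then have $\lambda(h)=0$ and $\mathbb E_{k,m}a=\eta(h)$. The algorithm does not compute the weights $W$ of this system, so we must relate its statistic $U$ to $V_k$.

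The matrix
$$\Theta_{ij}=1-D_k^{\mathrm f}+D_k^{\mathrm f}\,\mathbf 1\{e_k(i)=e_k(j)\}$$
is positive semidefinite and a function of $\mathcal C_k$. It is the value of $1-U$ at the slots $i,j$, and $\Theta_{I_kJ_k}=1-V_k$.

By (B2), the indices $I_k$ and $J_k$ are independent with a common law $W'$ given $\mathcal C_k$, $Y_{k+1}$ and the particle system of bridge $k$. For $k=L$, this holds given $\mathcal C_L$. Moreover, $W=\mathbb E_{k,m}W'$. Let $c\in\mathbb R^N$ be a function of $(\mathcal C_k,Y_m)$ with $\mathbb Ec_{I_k}^2<\infty$. Jensen's inequality for the convex quadratic form of $\Theta$, followed by symmetry, gives
$$
\mathbb E\sum_{i,j}\Theta_{ij}W^iW^jc_ic_j\le\mathbb E[(1-V_k)c_{I_k}c_{J_k}]\le\mathbb E[(1-V_k)c_{I_k}^2]. \tag{6}
$$

First take all $c_i$ equal to the indicator of an event determined by $(\mathcal C_{k-1},Y_m)$. This shows that the conditional mean of $1-U$ in the system of (B3) is almost surely at most $\mathbb E_{k-1,m}[1-V_k]\le1-q_k$. Integrating (4) now gives the second claim.

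Next take $c_i=h(X_{T_k}^{(i)})$. By the definition of $q_k$, the right side of (6) is at most $(1-q_k)\|a\|^2$. Integrating (3) gives
$$\|\mathbb E_{k,m}a\|^2\le\Big(1-q_k+\sqrt{1-q_k^2}\Big)\|a\|^2.$$
Together with $\|\mathbb E_{k,m}a\|\le\|a\|$, this is the first claim. ∎

Fix a window $(s,m)$ and a square-integrable function $\phi$ of $S_s$. Put $\phi_k=\mathbb E[\phi\mid S_k]$ for $k\ge s$. For $s<k\le m$, define
$$
a_k=\mathbb E_{k-1,k}\phi-\mathbb E_{k-1,m}\phi,\qquad b_k=\phi_{k-1}-\mathbb E_{k-1,k}\phi,\qquad d_k=\phi_k-\mathbb E_{k-1,k}\phi. \tag{7}
$$
The Markov property gives $d_k=\mathbb E[b_k\mid S_k]$. Thus Lemma 15, with index $k-1$, applies to $b_k$, and Lemma 16 applies to $a_k$ for $k<m$.

**Lemma 17.** *We have $\|\phi\|^2-\|\phi_m\|^2\ge\kappa(s,m)\,\|\phi-\mathbb E_{s,m}\phi\|^2$.*

*Proof.* Let $v_k=\|\phi-\mathbb E_{k,m}\phi\|^2$. Fix $s<k<m$, and write $x=a_k-\mathbb E_{k,m}a_k$ and $y=d_k-\mathbb E_{k,m}d_k$. Orthogonality gives
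$$
\begin{aligned}
v_{k-1}&=\|\phi-\phi_{k-1}\|^2+\|b_k\|^2+\|a_k\|^2,\\
v_k&=\|\phi-\phi_{k-1}\|^2+\|b_k\|^2-\|d_k\|^2+\|x+y\|^2.
\end{aligned}
$$
Put $\alpha=1-\psi(p_{k-1})$. Lemmas 15 and 16 give $\|y\|\le\|d_k\|\le\alpha\|b_k\|$ and $\|x\|^2\ge\psi(q_k)\|a_k\|^2$.

If $\alpha>0$, then $\|x+y\|^2\ge(1-\alpha)\|x\|^2-(\alpha^{-1}-1)\|y\|^2$. Hence
$$
\|b_k\|^2-\|d_k\|^2+\|x+y\|^2\ge\|b_k\|^2-\alpha^{-1}\|d_k\|^2+(1-\alpha)\|x\|^2\ge(1-\alpha)\big(\|b_k\|^2+\|x\|^2\big).
$$
The resulting bound also holds for $\alpha=0$, since then $d_k=0$. Therefore $v_k\ge\psi(p_{k-1})\psi(q_k)v_{k-1}$.

In the last step $a_m=0$, and Lemma 15 gives
$$\|\phi\|^2-\|\phi_m\|^2=\|\phi-\phi_{m-1}\|^2+\|b_m\|^2-\|d_m\|^2\ge\psi(p_{m-1})\,v_{m-1}.$$
Chaining these inequalities proves the lemma. ∎

*Proof of Theorem 4.* Let $0=m_0<\dots<m_n=L+1$ enumerate $\mathcal P\cup\{0,L+1\}$, and write $\kappa=\kappa(\mathcal P)\le1$. Let $A_r$ be the operator which integrates out the unpinned states $\tilde X_t$, $t>T_{m_r}$, under their $\pi$-conditional law given the pinned states. This law involves only the pinned states at times $t\ge T_{m_r}$.

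By (B1), $A_r$ is an orthogonal projection on functions of $S_{m_r}$, and also on functions of $S_{m_{r-1}}$. The transition from $S_{m_r}$ to $S_{m_{r-1}}$ neither uses the states which $A_r$ integrates out, nor changes those on which it conditions. By Fubini's theorem, $A_r$ therefore commutes with $\mathbb E[\,\cdot\mid S_{m_r}]$ on functions of $S_{m_{r-1}}$.

Define
$$f_r=\mathbb E[f(\tilde X)\mid S_{m_r}],\qquad c_r=\|f_r-A_rf_r\|^2.$$
Then $c_0=\|f-\Pi_{\mathcal P}f\|^2$ and $c_n=0$. For $r\ge1$, split $f_{r-1}=\phi+\chi$ with $\phi=A_rf_{r-1}$. By the commutation, $A_rf_r=\mathbb E[\phi\mid S_{m_r}]$ and $f_r-A_rf_r=\mathbb E[\chi\mid S_{m_r}]$. Hence $c_r\le\|\chi\|^2$, and
$$
\|f_{r-1}\|^2-\|f_r\|^2=\Big(\|\phi\|^2-\big\|\mathbb E[\phi\mid S_{m_r}]\big\|^2\Big)+\big(\|\chi\|^2-c_r\big).
$$

By (B1), $A_{r-1}\phi$ is the conditional mean of $\phi$ given $(\mathcal C_{m_{r-1}},J_{m_{r-1}},Y_{m_r})$, where $J_0$ is omitted. Lemma 17 therefore bounds the first bracket from below by
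$$
\kappa\,\|\phi-\mathbb E_{m_{r-1},m_r}\phi\|^2\ge\kappa\,\|\phi-A_{r-1}\phi\|^2=\kappa\,\big(c_{r-1}-\|\chi\|^2\big),
$$
where the equality uses $A_{r-1}A_r=A_{r-1}$. The second bracket is non-negative, so
$$\|f_{r-1}\|^2-\|f_r\|^2\ge\kappa\,(c_{r-1}-c_r).$$
Summing over $r$ gives $\|f\|^2-\|f_n\|^2\ge\kappa\,c_0$.

Finally, $X$ and $\tilde X$ are independent given $\mathcal C_L$. Thus $Pf(X)=\mathbb E[f_n\mid X]$, and $\|Pf\|\le\|f_n\|$. ∎

*Proof of Theorem 6.* The first inequality follows from the conditional independence just used. For the second, take $\phi=\mathbb E[f(\tilde X)\mid S_s]$ in (7). By the Markov property, it suffices to bound $\operatorname{Var}(\phi_m)$.

The decomposition
$$
\phi_m=\mathbb E_{s,m}\phi+\sum_{k=s+1}^{m-1}\mathbb E_{k,m}(a_k+d_k)+d_m
$$
is orthogonal, because the $k$th summand is the martingale increment $\mathbb E_{k,m}\phi-\mathbb E_{k-1,m}\phi$, and $d_m=\phi_m-\mathbb E_{m-1,m}\phi$.

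By (B1), $\mathbb E_{s,m}\phi=\mathbb E_{s,m}[\Pi_{s,m}f(\tilde X)]$, whose variance is at most $\operatorname{Var}_\pi(\Pi_{s,m}f)$. Since $|a_k|,|b_k|\le\operatorname{osc}f$, Lemmas 15 and 16 give
$$
\|\mathbb E_{k,m}(a_k+d_k)\|^2\le2\|\mathbb E_{k,m}a_k\|^2+2\|d_k\|^2\le10(\operatorname{osc}f)^2\big[(1-\bar q_k)+(1-\bar p_{k-1})\big],
$$
and $\|d_m\|^2\le5(\operatorname{osc}f)^2(1-\bar p_{m-1})$. Add these bounds. ∎

In the setting of Remark 7, the pairs consisting of a particle at time $k$ and its parent are independent given $\mathcal C_{k-1}$ under $\mathbb P_0$. The system in (B3) may then be started from these pairs, with no resampling. Its labels become the slots at time $k$, and the proofs are otherwise unchanged.

## Appendix C. Resamplings and examples

*Proof of Lemma 2.* Up to a reordering, multinomial and killing resampling have independent ancestor indices. For $i\ne j$, this gives $\operatorname{Cov}(O_i,O_j)=-\sum_l\mathbb P(A^l=i)\mathbb P(A^l=j)\le0$.

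For systematic resampling with mean partition, we may assume $s<1$. Order the particles by the partition, and put $u_i=\sum_{j\le i}(1-o_j)$. This sequence rises from $0$ to $s$ and then returns to $0$. If $\Upsilon$ is the uniform variable of the scheme, then almost surely
$$O_i=1-\mathbf 1\{\Upsilon>1-u_i\}+\mathbf 1\{\Upsilon>1-u_{i-1}\}.$$
So at most one particle dies and at most one is duplicated (cf. Chopin et al., 2022). It follows that $(O_i-1)(O_j-1)\le0$, and hence $\mathbb E[O_iO_j]\le o_io_j-(o_i-1)(o_j-1)$.

This bound exceeds $o_io_j$ only if $o_i$ and $o_j$ lie on opposite sides of $1$. In that case the excess is at most $s^2$, and $o_io_j\ge1-s$. Therefore $\zeta\le s^2/(1-s+s^2)\le\frac43s^2$. ∎

*Proof of Theorem 9.* Let $c=1/\sqrt2$. We first define the resampling. Let $w$ be the normalised weights. The particles with unnormalised weight $2$ form one class, and those with weight $3$ another. Let $h$ be the total normalised weight of the two classes, and put $\rho=1-(1-c)h$.

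If $h>1/2$, use multinomial resampling. Otherwise, use multinomial resampling from a random probability vector $w'$, chosen as follows.

- For each $i$ in either class, $w'$ is the point mass at $i$ with probability $(1-c)w_i$.
- With the remaining probability $\rho$, choose one class by a fair coin. Set $w_i'=2cw_i/\rho$ on that class and $w_i'=0$ on the other. Share the remaining mass among the particles outside the classes, in proportion to $w$.

The remaining mass is non-negative because $2ch\le c\le\rho$. We have $\mathbb Ew'=w$, so the resampling is valid.

For $i\ne j$ in the same class, $\mathbb E[w_i'w_j']=2c^2w_iw_j/\rho\le w_iw_j/(1-h)$. For different classes, this mean is zero. If $j$ is in neither class, then $w_j'\le w_j/(1-h)$ always. Hence $\zeta\le h$.

Now let $N\ge5$. Let $X_1$ be constant and $G_1=1$. Let $X_2$ equal $2$ or $3$ with probability $N^{-1/2}$ each, and $1$ otherwise, and let $X_3=X_2$. Take $G_2=x_2$ and $G_3=\mathbf 1\{x_3\ne1\}$. The target then charges two paths, with probabilities $2/5$ and $3/5$.

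In the bridge, all particles have equal weights, and the only resampling is multinomial. Thus $p_1=q_1=(1-1/N)^2$.

Consider the forward pass with either reference, as $N\to\infty$. With probability tending to one, each class has of order $\sqrt N$ members at time 2, so that $h\to0$ and the discount tends to one. Let $i$ be the slot of the reference at time 2. Conditioning on its survival reweights the law of $w'$ by $w_i'/w_i$. So $w'$ is the point mass at $i$ with probability $1-c$, and the class of $i$ is chosen with probability $c$.

In both cases the other class dies out. The chain therefore changes its state with probability $o(1)$, and $\|P\|_0\to1$.

In the second case, of order $\sqrt N$ particles at time 3 have positive weight. Apart from the reference, their parents are independent and uniform in the class of $i$. The selected particle and the reference then have different parents with probability $1-o(1)$. Distinct parents have different ancestors at time 1 with probability $1-1/N$. Hence $q_2\to c$. ∎

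For multinomial resampling, modify this model as follows. Let $X_2=X_3\in\{\mathsf a,\mathsf b\}$, where $\mathsf a$ has probability $1/N$. Take $G_2(\mathsf a)=G_3(\mathsf b)=1$ and $G_2(\mathsf b)=G_3(\mathsf a)=\varepsilon$. Again $p_1=q_1=(1-1/N)^2$. Let $B\sim\mathrm{Bin}(N-1,1/N)$ count the non-reference particles of type $\mathsf a$ at time 2, and let $\varepsilon\to0$ with $N$ fixed.

With reference $\mathsf a$, only type $\mathsf a$ survives, and the mean of $V_2$ tends to $(1-1/N)^2\,\mathbb E[B/(B+1)]$. With reference $\mathsf b$, the reference itself is selected unless $B=0$, and the mean of $V_2$ tends to $(1-1/N)^3\,\mathbb P(B=0)$. Both limits equal $(1-1/N)^{N+2}$, and the probability of changing type tends to zero. Taking $N$ large gives the claim for every $p<1/e$.

*Proof of Proposition 10.* Every state includes an independent uniform mark, so that the particles are almost surely distinct. Besides the marks:

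- $X_1$ is constant;
- $X_2=(\theta,\sigma)$, where $\theta$ is a uniform sign and $\sigma$ is an independent Bernoulli$(\varepsilon)$ variable;
- $X_3$ is a copy of $(\theta,\sigma)$;
- $X_4\in\{0,1\}$ equals $1$ with probability one if $\sigma=1$, and with probability $\varepsilon/(1-\varepsilon)$ if $\sigma=0$.

Take $G_2=\sigma$, all other potentials equal to one, and $f=\theta$. Under $\pi$, we have $\sigma=X_4=1$. For any blocking, $\theta$ evolves as a symmetric two-state chain. If its flip probability is $\beta$, then $\mathrm{IACT}(f)=1/\beta-1$.

Every PLU is at most $1-1/N$, because $I_k$ and $J_k$ are conditionally independent and identically distributed on $[N]$. With probability at least $1-N\varepsilon$, the reference is the only forward particle at time 2 with $\sigma=1$. So a block starting at time 2 has PLU at most $N\varepsilon<1-1/N$.

Consider the blocking $(1,3,4)$. All forward particles at time 3 have $\sigma=1$, as do all particles at time 2 in the bridge to $\tilde X_3$. The weights in both bridges are thus equal, no particle is killed, and both PLUs are $1-1/N$. However, all forward particles at time 3 carry the sign of the reference with probability at least $1-N\varepsilon$. Hence $\beta\le N\varepsilon$.

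Consider the blocking $(1,4)$. Given $X_4=1$, a bridge proposal has $\sigma=1$ with probability $1/2$ and an independent uniform sign. Let $B\sim\mathrm{Bin}(N-1,1/2)$ count the non-reference proposals with $\sigma=1$. Under killing resampling, each particle with $\sigma=1$ has an offspring count $O$ with mean $o=N/(B+1)$ and variance at most $o$. In the conditional resampling, the reference has on average $\mathbb E[O^2]/o\in[o,o+1]$ offspring. Therefore
$$
\frac1N<\mathbb E\frac1{B+1}\le1-\mathrm{PLU}\le\mathbb E\frac1{B+1}+\frac1N\le\frac3N.
$$
Finally, $\beta=\mathrm{PLU}/2\ge1/8$. ∎

*Proof of Proposition 11.* Consider a killing resampling whose log-weights have oscillation at most $\epsilon$. Each particle is killed with probability at most $\epsilon$. Writing $O_i$ as a sum of independent indicators gives $\operatorname{Var}(O_i)\le2\epsilon o_i$.

Suppose that the reference is particle $i$ and that its next slot is uniform. The conditional resampling then gives particle $j$ the mean offspring count
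$$\mathbb E[O_iO_j]/o_i\le e^\epsilon+2\epsilon\,\mathbf 1\{j=i\}.$$
The expected number $n_t$ of descendants of a set $\mathcal A$ of initial particles thus satisfies $n_{t+1}\le e^{\epsilon_t}n_t+2\epsilon_t$. Taking the final weights into account, the output of a bridge has its label in $\mathcal A$ with probability at most
$$e^\Lambda(|\mathcal A|+2\Lambda)/N,$$
whatever the reference. The same bound holds for the event $J_L\in\mathcal A$.

For $p_k$, take $\mathcal A=\{I_k\}$. For $q_k$, take $\mathcal A=\{j:e_k(j)=e_k(I_k)\}$. By (B3) and Lemma 12, the preceding forward block is a conditional system given $\mathcal C_{k-1}$, $Y_{k+1}$ and the label and path of particle $I_k$. The same recursion therefore bounds the conditional mean of $|\mathcal A|$ by $e^\Lambda(1+2\Lambda)$, and the claim follows. ∎
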